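\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Error Bounds for Time Domain Model Order Reduction of Symmetric LTI Systems and the Choice of the Polynomial Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hund and Saak identified a time domain model order reduction (MOR) method based on orthogonal polynomials with moment matching at fixed expansion points, and suggested trying other polynomial degrees. We determine how much this can achieve for stable, normalized, state-space symmetric systems with one input and one output. The criterion is the worst-case error of the step response on $[0,1]$ as the reduced order $r$ grows. With the usual degrees $1,\dots,r$, the error has exact order $1$ for Hermite, $r^{-2}$ for Laguerre and $r^{-3}$ for Jacobi polynomials with parameters $a\ge b$, which include the Legendre and Chebychev polynomials. For these Jacobi polynomials and a fixed number $k$ of blocks of consecutive degrees, with suitable input weights, the best possible error has exact order $(\log r)^{4k-3}r^{-4k}$. An explicit, system-independent set of $r$ degrees gives the error $\exp(-\pi\sqrt{2r}+O(\log r))$. In the worst case over this class, no reduced model of order $r$ is better by more than a power of $r$, even if it is adapted to the system.
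\end{abstract}

\noindent\textbf{Keywords:} time domain model order reduction, moment matching, orthogonal polynomials, lower bounds

\section{Introduction}\label{sec:intro}

We consider linear time-invariant (LTI) systems
\begin{equation}\label{eq:LTI}
 E\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad x(0)=0,
\end{equation}
with $E,A\in\R^{n\times n}$, $B,C^T\in\R^n$ and transfer function $G(z)=C(zE-A)^{-1}B$. Model order reduction (MOR) replaces \eqref{eq:LTI} by a reduced order model (ROM)
\begin{equation}\label{eq:ROM}
 E_r\dot x_r(t)=A_rx_r(t)+B_ru(t),\qquad y_r(t)=C_rx_r(t),\qquad x_r(0)=0,
\end{equation}
of order at most $r\ll n$, with invertible $E_r$ and transfer function $G_r$. One-sided projection methods take $E_r=V^TEV$, $A_r=V^TAV$, $B_r=V^TB$ and $C_r=CV$, where the columns of $V$ are a basis of a suitable subspace.

Balanced truncation \cite{Ant05} and the iterative rational Krylov algorithm (IRKA) \cite{GugAB08} adapt the ROM to the system. The time domain method of Jiang and Chen \cite{JiaC12} takes $V$ from an expansion of the state in orthogonal polynomials. Hund and Saak \cite{HunS18} wrote it as a Sylvester equation (SYLTDMOR1) and introduced a variant (SYLTDMOR2). They linked both to moment matching at expansion points that depend only on the polynomials and on $r$. For a Laguerre method, such a link is due to Eid \cite{Eid09}.

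The link does not say how accurate the method is, and \cite[Section~2]{HunS18} notes the lack of error estimates. In \cite[Section~4.4]{HunS18}, the weaker performance of the method is attributed to its fixed expansion points. Two untested modifications are proposed there: a shifted range of degrees, and $r$ freely chosen degrees. We determine the accuracy of SYLTDMOR2 and of both modifications on the class $\cS$ of all systems \eqref{eq:LTI}, of any order $n$, with
\begin{equation}\label{eq:class}
 E=E^T\succ0,\qquad A=A^T\prec0,\qquad C=B^T,\qquad B^TE^{-1}B\le1 .
\end{equation}
These state-space symmetric systems (see, e.g., \cite{FlaBG12}) include RC circuits and discretized diffusion equations with collocated input and output. The last condition is a normalization. The \emph{worst-case error} of a reduction method is
\begin{equation}\label{eq:err}
 \cE=\sup_{\cS}\ \max_{0\le t\le1}|y(t)-y_r(t)|\qquad\text{for }u\equiv1 .
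\end{equation}
The step input and the time interval are those of the analysis in \cite{HunS18}. By superposition, $\cE$ also bounds the error for every input of total variation at most one, counting the jump at $t=0$.

Table~\ref{tab:rates} lists the results. A \emph{window} is a maximal block of consecutive degrees. Shifting the Jacobi degrees improves the rate from $r^{-3}$ to $r^{-4}\log r$ and no further. Each additional window gains a factor $(r/\log r)^4$. Freely chosen degrees come within a power of $r$ of the best adaptive method. On $\cS$, the slow worst-case convergence is therefore caused by the use of consecutive degrees, and not by the lack of adaptivity.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
polynomials & degrees & order of $\cE$ & Theorem\\
\hline\hline
Hermite & $1,\dots,r$ & $1$ & \ref{thm:consec}\\
Laguerre & $1,\dots,r$ & $r^{-2}$ & \ref{thm:consec}\\
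Jacobi & $1,\dots,r$ & $r^{-3}$ & \ref{thm:consec}\\
Jacobi & best single window & $r^{-4}\log r$ & \ref{thm:windows}\\
Jacobi & best $k$ windows, $k$ fixed & $(\log r)^{4k-3}r^{-4k}$ & \ref{thm:windows}\\
Jacobi & best $r$ degrees & $e^{-\pi\sqrt{2r}+O(\log r)}$ & \ref{thm:opt}\\
\hline
\multicolumn{2}{|l|}{best ROM of order $r$ for each system} & $e^{-\pi\sqrt{2r}+O(\log r)}$ & \ref{thm:opt}\\
\hline
\end{tabular}
\caption{Worst-case errors on $\cS$ as $r\to\infty$, for Jacobi parameters $a\ge b>-1$ and the input weights of Section~\ref{sec:tdmor}. Each entry is both an upper and a lower bound.}
\label{tab:rates}
\end{table}

The closest earlier work treats expansion points that can be placed at will. Druskin, Knizhnerman and Zaslavsky \cite{DruKZ09,KniDZ09} obtained asymptotically optimal a priori points for symmetric problems from Zolotarev problems. Error bounds by Blaschke products, like our Lemma~\ref{lem:upper}, are standard for rational Krylov methods \cite{BecR09}. For one repeated pole, geometric rates are known at a fixed positive time \cite{And81,XueZ26} and on time intervals that exclude zero \cite{GueS26}. Those rates do not extend to $[0,1]$, where the initial layer limits the accuracy.

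Root-exponential approximation by clustered points goes back to Newman \cite{New64} and Ganelius \cite{Gan79}. Darrow \cite{Dar26} recently proved sharp rates $\exp(-\pi\sqrt{2\beta r}+O(\log r))$ for approximating Laplace transforms of power densities by $r$ real exponentials. The exponent in the last row of Table~\ref{tab:rates} corresponds to $\beta=1$, and we do not claim it as new. We prove that lower bound separately because a ROM may have complex or repeated poles. Our contribution concerns the other rows, where the expansion points are eigenvalues of submatrices of one fixed tridiagonal matrix. We know of no earlier convergence rates for these methods.

Section~\ref{sec:tdmor} formulates the method for arbitrary degrees. Section~\ref{sec:mm} bounds the error of moment matching from both sides in terms of the expansion points, and Section~\ref{sec:points} locates the points of a window. The rates are derived in Section~\ref{sec:rates}, which also contains lower bounds for SYLTDMOR1 and a correction to \cite[Conjecture~4.5]{HunS18}. Section~\ref{sec:concl} concludes.

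\section{Time Domain MOR with Arbitrary Polynomial Degrees}\label{sec:tdmor}

Throughout, $c$ and $K$ are positive constants that may change from line to line. They depend only on the polynomial family and, where stated, on $k$. We write $f\asymp g$ for $cg\le f\le Kg$, and $\Pi_d$ for the polynomials of degree at most $d$.

The classical orthogonal polynomials satisfy
\[
 g_j=\alpha_j\dot g_{j+1}+\beta_j\dot g_j+\gamma_j\dot g_{j-1},\qquad j\ge1,
\]
with the coefficients of \cite[Table~1]{HunS18}. The triple $(\alpha_j,\beta_j,\gamma_j)$ is $(\frac1{2j+2},0,0)$ for Hermite and $(-1,1,0)$ for Laguerre polynomials. For Jacobi polynomials, $\alpha_j>0>\gamma_{j+1}$ and
\begin{equation}\label{eq:coef}
\begin{aligned}
 \beta_j&=\frac{2(a-b)}{(2j+a+b)(2j+a+b+2)},\\
 \eta_j^2:=-\alpha_j\gamma_{j+1}&=\frac{4(j+a+1)(j+b+1)}{(2j+a+b+1)(2j+a+b+2)^2(2j+a+b+3)} .
\end{aligned}
\end{equation}
We always assume $a\ge b>-1$. This covers the Legendre and both Chebychev families, for which $a=b\in\{0,\pm\frac12\}$. For $a<b$, the expansion points lie in the left half-plane and may hit the spectrum of the system.

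Let $D\subset\{1,2,\dots\}$ be a set of $r$ degrees. We insert $\sum_{j\in D}v_jg_j$ for the state and $\sum_{j\in D}w_j\dot g_j$ for the input into \eqref{eq:LTI}, and compare the coefficients of $\dot g_j$ for $j\in D$. This gives
\begin{equation}\label{eq:sylv}
 EV-AVS_D=BL,\qquad V=[v_j]_{j\in D},\quad L=[w_j]_{j\in D}.
\end{equation}
Here $S_D$ is the principal submatrix, indexed by $D$, of the tridiagonal matrix with entries $S_{jj}=\beta_j$, $S_{j,j+1}=\alpha_j$ and $S_{j+1,j}=\gamma_{j+1}$. It has one diagonal block $S_W$ for each window $W$ of $D$. The ROM is the one-sided projection onto the range $\cV$ of $V$, and $\cE(D)$ denotes its worst-case error \eqref{eq:err}.

The weights $L$ have to be specified, since a constant input would give $V=0$ whenever $1\notin D$. We take $w_j=1$ at the first degree of each window and $w_j=0$ otherwise. For $D=\{1,\dots,r\}$, this is exactly SYLTDMOR2 in the form \cite[(17)]{HunS18}. All our lower bounds on $\cE(D)$ hold for any other weights as well.

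In the Jacobi case, $S_W$ is diagonally similar to the tridiagonal matrix $T_W$ with diagonal $\beta_j\ge0$, superdiagonal $\eta_j>0$ and subdiagonal $-\eta_j$. Its symmetric part is positive semidefinite. Hence, for all three families, the eigenvalues of $S_W$ lie in the closed right half-plane, and \eqref{eq:sylv} is uniquely solvable on $\cS$. The reciprocals of the nonzero eigenvalues of $S_W$, with multiplicities, form the set $\Sigma_W$ of (finite) \emph{expansion points}. We define $\Sigma_D$ in the same way, and put $q_W(\lambda)=\det(I+\lambda S_W)$ and $q_D=\prod_Wq_W$.

Diagonalizing a system in $\cS$ gives
\[
 G(z)=\int\frac{d\mu(\lambda)}{\lambda+z},\qquad y(t)=\int\frac{1-e^{-\lambda t}}{\lambda}\,d\mu(\lambda),
\]
where $\mu$ is a finitely supported positive measure on $(0,\infty)$ of mass at most one. Every such measure occurs. We identify the vector $f(-E^{-1}A)E^{-1}B$ with the function $f\in L^2(\mu)$. The columns of $V$ are then the entries of $L(I+\lambda S_D)^{-1}$, so that
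\begin{equation}\label{eq:incl}
 \cV\subset\Pi_{r-1}/q_D\qquad\text{for any weights }L .
\end{equation}
Since $\alpha_j\ne0$, the $l$th entry in the first row of $(I+\lambda S_W)^{-1}$ vanishes to exact order $l-1$ at $\lambda=0$. These entries are thus linearly independent, and our weights give
\begin{equation}\label{eq:span}
 \cV=\sum_W\Pi_{|W|-1}/q_W .
\end{equation}
This extends the equivalence to moment matching from \cite{HunS18} to arbitrary degrees. The ROM again belongs to $\cS$, so $0\le y(t),y_r(t)\le t$ and $\cE\le1$.

\section{Moment Matching and its Worst-Case Error}\label{sec:mm}

Let $\Sigma\subset\mathbb C\setminus(-\infty,0]$ be finite and closed under conjugation, with multiplicities allowed. Using principal square roots, we define
\[
 \cB(w)=\prod_{s\in\Sigma}\frac{w-\sqrt s}{w+\sqrt s},\qquad \Phi_\Sigma(z)=|\cB(\sqrt z)| .
\]
Then $|\cB|=1$ on the imaginary axis and $\Phi_\Sigma\le1$.

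Fix $z\neq0$ with $\re z\ge0$. Put $\phi(\lambda)=1/(\lambda+z)$ and $\langle f,g\rangle=\int(\lambda+z)fg\,d\mu$. The state of the ROM at frequency $z$ is the element $\tilde\phi$ of the complexified space $\cV$ with $\langle\phi-\tilde\phi,f\rangle=0$ for all $f\in\cV$. Therefore
\begin{equation}\label{eq:gal}
 G(z)-G_r(z)=\langle\phi,\phi-\tilde\phi\rangle=\langle\phi-f,\phi-\tilde\phi\rangle\qquad\text{for all }f\in\cV .
\end{equation}

\subsection{Upper Bound}

We call $\Sigma$ \emph{admissible} if it lies in the closed right half-plane and $\cV$ contains $\Pi_{|\Sigma|-1}/\prod_{s\in\Sigma}(\lambda+s)$ for every system in $\cS$. By \eqref{eq:span} and partial fractions, each $\Sigma_W$ is admissible, and so is any union of pairwise disjoint sets $\Sigma_W$.

\begin{lemma}[Upper bound]\label{lem:upper}
Let $\Phi$ be the pointwise minimum of $\Phi_\Sigma$ over finitely many admissible sets. Then, for all $X\ge1$,
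\begin{equation}\label{eq:upper}
 \cE\le6e^X\max_{|z|=X,\ \re z\ge0}\Phi(z)^2+4\int_X^\infty\Phi(\ii\omega)^2\,\frac{d\omega}{\omega^2} .
\end{equation}
\end{lemma}

\begin{proof}
Let $\|f\|^2=\int|\lambda+z||f|^2d\mu$. The numbers $\lambda+z$ lie in one quadrant, so $|\langle f,\bar f\rangle|\ge\|f\|^2/\sqrt2$. As $\cV$ is closed under conjugation, Galerkin orthogonality yields $\|\phi-\tilde\phi\|\le\sqrt2\,\|\phi-f\|$ for all $f\in\cV$. By \eqref{eq:gal}, $|G(z)-G_r(z)|\le\sqrt2\,\|\phi-f\|^2$. Note that $\|\phi\|^2\le1/|z|$.

Let $\Sigma$ be admissible. If $\Phi_\Sigma(z)\ge\frac12$, we take $f=0$. If $\Phi_\Sigma(z)=0$, we can take $f=\phi$. Otherwise, we use the Chebyshev--Markov function
\[
 R(\lambda)=\tfrac12\big(\cB(w)+\cB(-w)\big),\qquad w^2=-\lambda .
\]
It belongs to $\Pi_{|\Sigma|}/\prod(\lambda+s)$ and is bounded by one on $[0,\infty)$. Since $\cB(-w)=1/\cB(w)$, we have $|R(-z)|\ge3/(8\Phi_\Sigma(z))$. The function $f=\phi\,(1-R/R(-z))$ lies in $\cV$. In all three cases $\|\phi-f\|^2\le\frac{64}9\Phi_\Sigma(z)^2/|z|$, and hence
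\[
 |G(z)-G_r(z)|\le11\,\Phi(z)^2/|z| .
\]
Now invert the Laplace transform $(G-G_r)/z$ of $y-y_r$. As contour we take the imaginary axis for $|z|\ge X$, joined by the right half of the circle $|z|=X$. For $0\le t\le1$, this gives \eqref{eq:upper}.
\end{proof}

\subsection{Lower Bound}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $q$ be a real polynomial of degree at most $r$ with $q(0)\neq0$. Consider a one-sided projection method with $\cV\subset\Pi_{r-1}/q$ for all systems in $\cS$ whose measure avoids the zeros of $q$. Let $\Sigma$ consist of the zeros of $q(-s)$ outside $(-\infty,0]$. Then
\[
 \cE\ge\frac{\Phi_\Sigma(z)^2}{4z}-2e^{-z}\qquad\text{for all real }z\ge1 .
\]
The bound remains true if only systems of order $n\le2r+2$ are allowed.
\end{lemma}

\begin{proof}
Since $y-y_r\le t$, we have
\begin{equation}\label{eq:lap}
 G(z)-G_r(z)=z\int_0^\infty e^{-zt}(y-y_r)\,dt\le\cE+2e^{-z}.
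\end{equation}
For real $z$, the form $\langle\cdot,\cdot\rangle$ is an inner product on real functions. By \eqref{eq:gal}, the left-hand side of \eqref{eq:lap} is at least the minimum of
\[
 J_\mu(f)=\int(\lambda+z)(\phi-f)^2d\mu\qquad\text{over real }f\in\Pi_{r-1}/q .
\]

Let $w=\sqrt z$, and assume $\Phi_\Sigma(z)>0$, as there is nothing to prove otherwise. We first use the probability measure
\[
 d\mu_z=\frac{w\,d\lambda}{\pi\sqrt\lambda\,(\lambda+z)} .
\]
With $F(\zeta)=(z-\zeta^2)^{-1}-f(-\zeta^2)$, we have $J_{\mu_z}(f)=\frac w\pi\int_\R|F(\ii\xi)|^2d\xi$. If this is finite, then $f$ has no pole on $[0,\infty)$ and vanishes at infinity. The poles of $f(-\zeta^2)$ in the right half-plane are cancelled by the zeros of $\cB$. The residue at $\zeta=w$ and the Cauchy--Schwarz inequality give
\[
 \frac{\Phi_\Sigma(z)}{4z}=\left|\frac1{2\pi}\int_\R\frac{F(\ii\xi)\cB(\ii\xi)}{\ii\xi+w}\,d\xi\right|
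 \le\frac1{2\pi}\Big(\frac\pi w\int_\R|F(\ii\xi)|^2d\xi\Big)^{1/2}.
\]
Thus $J_{\mu_z}(f)\ge\Phi_\Sigma(z)^2/(4z)$ for every $f$.

It remains to pass to finite systems. Restrict $\mu_z$ to increasing compact sets with nonempty interior that exhaust $(0,\infty)\setminus\{q=0\}$. The corresponding minimizers are bounded in the finite-dimensional space $\Pi_{r-1}/q$, so a subsequence converges to some $f$. By monotone convergence, the limit of the minima is at least $J_{\mu_z}(f)$. Finally, the constant $1$ and all integrands of $J$ lie in the space $\Pi_{2r+1}/((\lambda+z)q^2)$ of dimension $2r+2$. By Carath\'eodory's theorem, each restricted measure can be replaced by one with at most $2r+2$ atoms, without changing its mass or $J$.
\end{proof}

The measure $\mu_z$ has the transfer function $1/(s+w\sqrt s)$. It describes a unit heat capacity attached to a semi-infinite rod, so the hard examples are approximations of an ordinary heat conduction problem.

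\subsection{A Counting Function for the Expansion Points}

Up to constants in the exponent, both bounds depend only on the moduli of the points. For $\omega,\omega'>0$, we put
\[
 \delta(\omega,\omega')=\min\{\omega/\omega',\,\omega'/\omega\}^{1/2},\qquad
 \Delta_\Sigma(\omega)=\sum_{s\in\Sigma}\delta(\omega,|s|).
\]

Let $z$ and $s$ lie in the closed right half-plane, and let $w=\sqrt z$ and $\sigma=\sqrt s$. Then $\re w\ge|w|/\sqrt2$ and $\re\sigma\ge|\sigma|/\sqrt2$, whence
\[
 \Big|\frac{w-\sigma}{w+\bar\sigma}\Big|^2=1-\frac{4\re w\re\sigma}{|w+\bar\sigma|^2}\le1-\tfrac12\delta(|z|,|s|).
\]
For an admissible set $\Sigma$, it follows that
\begin{equation}\label{eq:PhiDelta}
 \Phi_\Sigma(z)^2\le e^{-\Delta_\Sigma(|z|)/2}\qquad(\re z\ge0).
\end{equation}

For $z>0$ and arbitrary $s$, we have $|w-\sigma|/|w+\sigma|\ge(1-\delta)/(1+\delta)$ with $\delta=\delta(z,|s|)$. The mean of $\log\frac{1+\delta}{1-\delta}$ over $z\in[Z,2Z]$ is at most $K\delta(Z,|s|)$. Indeed, for $|s|\in[Z/4,8Z]$ the mean is bounded, because the singularity is logarithmic, and for other $s$ we have $\delta\le\frac12$. Hence some $z\in[Z,2Z]$ satisfies $\Phi_\Sigma(z)^2\ge e^{-K\Delta_\Sigma(Z)}$. Under the assumptions of Lemma~\ref{lem:lower}, we obtain
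\begin{equation}\label{eq:lower}
 \cE\ge\frac{e^{-K\Delta_\Sigma(Z)}}{8Z}-2e^{-Z}\qquad\text{for all }Z\ge1 .
\end{equation}
By \eqref{eq:incl}, this applies to $\cE(D)$ with $\Sigma=\Sigma_D$.

\section{The Expansion Points of a Window}\label{sec:points}

The next lemma shows that a window of $m$ Jacobi degrees ending at $P$ acts like a single expansion point $P$ of multiplicity $m$. The constants do not depend on the position or the length of the window.

\begin{lemma}[Location of the expansion points]\label{lem:window}
Consider Jacobi polynomials with $a\ge b>-1$ and a window $W=\{p,\dots,P\}$ of length $m$. For all $\omega>0$,
\[
 \Delta_{\Sigma_W}(\omega)\le K\big(1+m\,\delta(\omega,P)\big),\qquad\text{and}\qquad
 \Delta_{\Sigma_W}(\omega)\ge c\,m\,\delta(\omega,P)\quad\text{if }m\ge32 .
\]
\end{lemma}

\begin{proof}
Let $\theta_1,\dots,\theta_m$ be the eigenvalues of $T=T_W$, ordered by increasing modulus.

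\textbf{Large eigenvalues.} By \eqref{eq:coef}, the entries in the row of degree $j$ are $O(1/j)$. Setting the first $l$ rows to zero changes the tridiagonal matrix $T$ by rank at most $l$. So its $(l+1)$st largest singular value is at most $K/(p+l)$. By Weyl's inequality \cite[Theorem~3.3.13]{HorJ91}, $\sum|\theta_\nu|^{1/2}$ is at most the sum of the square roots of the singular values. Thus
\begin{equation}\label{eq:large}
 \sum_\nu|\theta_\nu|^{1/2}\le K\sum_{j=p}^Pj^{-1/2}\le Km/\sqrt P .
\end{equation}

\textbf{Small eigenvalues.} Let $N(\epsilon)$ be the number of $\nu$ with $|\theta_\nu|\le\epsilon$. We claim that
\begin{equation}\label{eq:small}
 N(\epsilon)\le4+K\epsilon mP\qquad\text{for all }\epsilon>0 .
\end{equation}
The number $\re\frac{\epsilon}{\epsilon+\theta_\nu}$ is always positive, and it is at least $\frac12$ if $|\theta_\nu|\le\epsilon$. Therefore $N(\epsilon)\le2\epsilon\tr(\epsilon I+T)^{-1}$.

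Define $c_1=1$ and $c_{j+1}=\eta_j^2/c_j$. By \eqref{eq:coef},
\[
 \frac{c_{j+2}}{c_j}=\frac{\eta_{j+1}^2}{\eta_j^2}=\frac j{j+2}\big(1+O(j^{-2})\big),
\]
so $c_j\asymp1/j$. Scale $\epsilon I+T$ from both sides by $\diag(c_j^{-1/2})$. The result has superdiagonal $1$, subdiagonal $-1$ and diagonal $\xi_j=(\epsilon+\beta_j)/c_j$. There is a constant $M$, independent of $\epsilon$ and $j$, with $M^{-1}\le\xi_{j+1}/\xi_j\le M$. Introduce the forward and backward pivots
\[
 d_p^+=\xi_p,\quad d_{j+1}^+=\xi_{j+1}+1/d_j^+,\qquad d_P^-=\xi_P,\quad d_{j-1}^-=\xi_{j-1}+1/d_j^- .
\]
Schur complements give
\[
 \big[(\epsilon I+T)^{-1}\big]_{jj}=\frac1{c_j(d_j^++d_j^--\xi_j)}\le\frac1{c_j\max\{d_j^+,d_j^-\}} .
\]
Let $\kappa=M^{-1/2}$. We have $d_{p+1}^+\ge\kappa^2\xi_p+1/\xi_p\ge\kappa$, and $d_j^+\ge\kappa$ implies
\[
 d_{j+2}^+\ge\kappa^2\xi_{j+1}+\frac{\kappa}{1+\kappa\xi_{j+1}}\ge\kappa .
\]
So $d_j^+\ge\kappa$ if $j-p$ is odd. In the same way, $d_j^-\ge\kappa$ if $P-j$ is odd.

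For even $m$, one of these two cases holds for every $j$, and the trace is at most $KmP$. For odd $m$, delete the last row and column of $T$, and pad the resulting resolvent with zeros. It differs from $(\epsilon I+T)^{-1}$ by a matrix of rank at most one. Both resolvents have norm at most $1/\epsilon$, so their traces differ by at most $2/\epsilon$. This proves \eqref{eq:small}.

\textbf{Conclusion.} By \eqref{eq:large}, $\Delta_{\Sigma_W}(\omega)\le\sum_\nu(\omega|\theta_\nu|)^{1/2}\le Km\sqrt{\omega/P}$. By \eqref{eq:small}, $|\theta_\nu|\ge c\nu/(mP)$ for $\nu\ge8$. Hence also
\[
 \Delta_{\Sigma_W}(\omega)\le7+\sum_{\nu\ge8}(\omega|\theta_\nu|)^{-1/2}\le7+Km\sqrt{P/\omega}.
\]
This is the upper bound. Now let $m\ge32$. For suitable constants, \eqref{eq:large} shows that at most $m/4$ eigenvalues exceed $K/P$ in modulus, and \eqref{eq:small} shows that at most $m/4$ are below $c/P$. So at least $m/2$ expansion points satisfy $|s|\asymp P$, which gives the lower bound.
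\end{proof}

We will combine the lemma with \eqref{eq:PhiDelta} and the identity $\int_0^\infty e^{-\kappa/\sqrt\omega}\omega^{-2}d\omega=2/\kappa^2$. For $m\ge32$, they give
\begin{equation}\label{eq:tail}
 \int_P^\infty\Phi_{\Sigma_W}(\ii\omega)^2\,\frac{d\omega}{\omega^2}\le\frac K{m^2P} .
\end{equation}

\section{Convergence Rates}\label{sec:rates}

In this section, $r$ is assumed to be sufficiently large. Each subsection first carries out a proof and then states the result it establishes.

\subsection{Consecutive Degrees (\emph{SYLTDMOR2})}

\subsubsection{Hermite Polynomials}
For every $D$, the matrix $S_D$ is nilpotent and $\Sigma_D$ is empty. Lemma~\ref{lem:lower} with $z=5$ gives $\cE(D)\ge1/30$.

\subsubsection{Laguerre Polynomials}
For every $D$, the set $\Sigma_D$ consists of the point $1$ with multiplicity $r$. So $\Delta_{\Sigma_D}(\omega)=r/\sqrt\omega$ for $\omega\ge1$, and \eqref{eq:lower} with $Z=r^2$ gives $\cE(D)\ge cr^{-2}$. For $D=\{1,\dots,r\}$, the set $\Sigma_D$ is admissible. Then \eqref{eq:upper} with $X=1$ and \eqref{eq:PhiDelta} give $\cE(D)\le Ke^{-r/2}+Kr^{-2}$.

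\subsubsection{Jacobi Polynomials}
For $D=\{1,\dots,r\}$, Lemma~\ref{lem:window} applies with $m=P=r$. It gives $\Delta_{\Sigma_D}(r^3)\le K$, so $\cE(D)\ge cr^{-3}$ by \eqref{eq:lower}. It also gives $\Delta_{\Sigma_D}(\omega)\ge c\sqrt r$ for $1\le\omega\le r$. Then \eqref{eq:upper} with $X=1$, \eqref{eq:PhiDelta} and \eqref{eq:tail} yield $\cE(D)\le Ke^{-c\sqrt r}+Kr^{-3}$.

\begin{theorem}[Exact rates of SYLTDMOR2]\label{thm:consec}
Let $D=\{1,\dots,r\}$. As $r\to\infty$, the worst-case error on $\cS$ satisfies
\begin{itemize}
\item $\cE(D)\asymp1$ for Hermite polynomials,
\item $\cE(D)\asymp r^{-2}$ for Laguerre polynomials,
\item $\cE(D)\asymp r^{-3}$ for Jacobi polynomials with fixed $a\ge b>-1$.
\end{itemize}
For Hermite and Laguerre polynomials, the lower bounds hold for every set of $r$ degrees.
\end{theorem}

\subsection{The Original Approach (\emph{SYLTDMOR1})}

With $x(0)=0$ and $u\equiv1$, the method of Jiang and Chen computes the coefficients of a polynomial $\xi=\sum_{j=0}^{r-1}v_jg_j$. It is determined by $\xi(0)=0$ and the condition that $E\dot\xi-A\xi-B$ is a vector multiple of $\dot g_r$, see \cite[(9)]{HunS18}. Put
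\[
 Q(t,\lambda)=\sum_{\nu=0}^{r-1}(-1)^\nu g_r^{(\nu+1)}(t)\,\lambda^{r-1-\nu},\qquad q(\lambda)=Q(0,\lambda).
\]
Then $\dot Q+\lambda Q=\lambda^r\dot g_r$ and $q(0)\ne0$. If $\mu$ avoids the zeros of $q$, the unique solution is
\[
 \xi(t)=\frac{Q(0,\lambda)-Q(t,\lambda)}{\lambda\,q(\lambda)} .
\]
The polynomials $g_r^{(\nu+1)}(t)-g_r^{(\nu+1)}(0)$, $0\le\nu\le r-2$, are linearly independent. Hence $\cV=\Pi_{r-2}/q$, and Lemma~\ref{lem:lower} applies.

For Laguerre polynomials, $q(-s)=\pm((s-1)^r-s^r)$. Its zeros have the moduli $1/(2\sin(\pi\nu/r))$, $1\le\nu<r$. So $\sum|s|^{1/2}\le Kr$ and $\Delta_\Sigma(r^2)\le K$.

For $a=b\in\{0,\pm\frac12\}$ and odd $r$, we have $g_r(0)=0\neq\dot g_r(0)$. The differential equation of $g_r$ gives
\[
 g_r^{(\nu+2)}(0)=-(r-\nu)(r+\nu+2a+1)\,g_r^{(\nu)}(0).
\]
Therefore $|g_r^{(\nu+1)}(0)|\le(r+1)^\nu|\dot g_r(0)|$, and all zeros of $q$ have modulus at most $2(r+1)$. So $\Delta_\Sigma(r^3)\le K$. In both cases we can now apply \eqref{eq:lower}.

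\begin{theorem}[Lower bounds for SYLTDMOR1]\label{thm:orig}
On the systems in $\cS$ for which it is defined, SYLTDMOR1 has worst-case error at least $cr^{-2}$ for Laguerre polynomials. For Legendre and Chebychev polynomials and odd $r$, its worst-case error is at least $cr^{-3}$.
\end{theorem}

\begin{remark}
These are the cases of \cite[Conjecture~4.5]{HunS18}. It states that SYLTDMOR1 is moment matching at the eigenvalues of a pencil, one of which is zero. This needs a correction. If $\mu$ has at least $r$ atoms, then $1/\lambda\notin\cV$, since the nonzero polynomial $q-\lambda f$ with $f\in\Pi_{r-2}$ has at most $r-1$ zeros. The identity \eqref{eq:gal} also holds at $z=0$ and gives $G_r(0)<G(0)$. The method is moment matching of order $r-1$ at the zeros of $q(-s)$, but it does not match the moment at zero.
\end{remark}

\subsection{A Fixed Number of Windows}

We now use Jacobi polynomials and allow up to $k$ windows. The constants may depend on $k$.

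\subsubsection{Lower Bound}
Let the windows of $D$ end at $P_1,P_2,\dots$, and let $P_*$ be the largest of these numbers. Put $\varepsilon=\max\{\cE(D),r^{-4k}\}$. It suffices to show
\begin{equation}\label{eq:goal}
 \varepsilon\ge c\,(\log r)^{4k-3}r^{-4k},
\end{equation}
because this forces $\varepsilon=\cE(D)$ for large $r$. We may assume $\varepsilon\le r^{-3}$.

For $Z\ge Z_0:=(4k+1)\log r$, we have $2e^{-Z}\le\varepsilon$. So \eqref{eq:lower} and Lemma~\ref{lem:window} give
\begin{equation}\label{eq:cover}
 r\max_i\delta(Z,P_i)\ge c\log\frac1{Z\varepsilon}-K\qquad(Z\ge Z_0).
\end{equation}
We use this twice. First, for $Z=c_0/\varepsilon$ with a small constant $c_0\le1$, the right-hand side is at least one. Hence
\[
 P_*\ge c_0/(\varepsilon r^2).
\]
Second, for $Z_0\le Z\le1/(r\varepsilon)$, the right-hand side is at least $c_1\log r$ with a constant $c_1>0$. Hence each such $Z$ lies in one of the intervals $[P_i/R,\,P_iR]$, where $R=(r/(c_1\log r))^2$.

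Put $Z_1=c_0/(\varepsilon r^2R)$. Then $Z_1\le1/(r\varepsilon)$ and $Z_1\le P_*/R$. So $[Z_0,Z_1)$ is either empty or covered by the intervals of the other windows. There are at most $k-1$ of them, each of logarithmic length $2\log R$. Thus $Z_1\le Z_0R^{2(k-1)}$, that is,
\[
 \frac{c_0}{\varepsilon}\le r^2Z_0R^{2k-1}\le K\,r^{4k}(\log r)^{3-4k}.
\]
This proves \eqref{eq:goal}. Replacing $g_j(t)$ by $g_j(t/\tau)$ only replaces $P_i$ by $P_i/\tau$, so the argument covers every time scale $\tau>0$.

\subsubsection{Upper Bound}
Let $R=(r/(M\log r))^2$, with a constant $M$ to be chosen. We take $k$ windows of total length $r$, each of length at least $\lfloor r/k\rfloor$, ending at
\[
 P_i=\lceil R^{2i-1}\log r\rceil,\qquad i=1,\dots,k .
\]
For large $r$, they consist of positive degrees and are separated by gaps. Every $\omega\in[\log r,P_k]$ satisfies $\delta(\omega,P_i)\ge(2R)^{-1/2}$ for some $i$. For this window, Lemma~\ref{lem:window} gives $\Delta_{\Sigma_W}(\omega)\ge cM\log r$.

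Let $\Phi=\min_W\Phi_{\Sigma_W}$. By \eqref{eq:PhiDelta}, we can fix $M$ such that $\Phi(z)^2\le r^{-4k-1}$ for $\log r\le|z|\le P_k$ and $\re z\ge0$. Then \eqref{eq:upper} with $X=\log r$ and \eqref{eq:tail} give
\[
 \cE(D)\le10\,r^{-4k}+\frac K{r^2P_k}\le K(\log r)^{4k-3}r^{-4k}.
\]

\begin{theorem}[Exact rate for $k$ windows]\label{thm:windows}
Fix $k\ge1$ and Jacobi parameters $a\ge b>-1$. As $r\to\infty$,
\[
 \inf\big\{\cE(D):\ |D|=r,\ D\text{ has at most }k\text{ windows}\big\}\asymp\frac{(\log r)^{4k-3}}{r^{4k}} .
\]
The lower bound holds for all input weights and all time scales. In particular, the best shifted range $\{p,\dots,p+r-1\}$ has an error of order $r^{-4}\log r$, and this is attained for a suitable $p\asymp r^2/\log r$.
\end{theorem}

\begin{remark}\label{rem:C}
Theorems~\ref{thm:consec} and \ref{thm:windows} remain valid if $C=B^T$ in \eqref{eq:class} is relaxed to $CE^{-1}C^T\le1$. In the proof of Lemma~\ref{lem:upper}, one then has $|G(z)-G_r(z)|\le|z|^{-1/2}\|\phi-\tilde\phi\|\le4\Phi(z)/|z|$. So $\Phi^2$ is replaced by $\Phi$, which changes only the constants in these two theorems.
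\end{remark}

\subsection{Arbitrary Degrees and Comparison with Adaptive Methods}

\subsubsection{Choice of the Degrees}
We keep the Jacobi polynomials. For a large parameter $\ell$, we construct a set of degrees whose error is at most $K\ell^3e^{-\ell}$. It consists of a few long windows for the low frequencies and many pairs for the high frequencies.

\textbf{Low frequencies.} Let $m=\lceil M\ell\rceil$ with a constant $M$. We take the windows of length $m$ that end at $3^im$, for all $i\ge0$ with $3^im\le\ell^3/4$. For $\ell\le\omega\le m$, Lemma~\ref{lem:window} gives $\Delta_{\Sigma_W}(\omega)\ge c\sqrt M\,\ell$ for the first window. For $m\le\omega\le\ell^3$, it gives $\Delta_{\Sigma_W}(\omega)\ge cM\ell$ for one of the windows. By \eqref{eq:PhiDelta}, we can fix $M$ such that
\begin{equation}\label{eq:low}
 \min_W\Phi_{\Sigma_W}(z)^2\le e^{-2\ell}\qquad(\ell\le|z|\le\ell^3,\ \re z\ge0).
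\end{equation}

\textbf{High frequencies.} We use the quantiles of a tapered density. This placement, and its analysis by Jensen's inequality and a capped kernel, are as in \cite[Lemma~2.2]{Dar26}. Let $\rho_0(v)=\max\{\ell-v,0\}/(2\pi^2)$ and
\[
 \rho(v)=\begin{cases}0,&v<3\log\ell,\\ \ell,&3\log\ell\le v\le5\log\ell,\\ \rho_0(v),&v>5\log\ell .\end{cases}
\]
For each integer $1\le\nu\le\int\rho$, let $v_\nu$ be the least number with $\int_{-\infty}^{v_\nu}\rho=\nu$. We add the pairs
\[
 \{j_\nu,\,j_\nu+1\},\qquad j_\nu=\lceil e^{v_\nu}/2\rceil .
\]
Since $e^{v_\nu}\ge\ell^3$ and $e^{v_{\nu+1}}-e^{v_\nu}\ge\ell^2$, each pair is a separate window.

By \eqref{eq:coef}, $\eta_j=1/(2j)+O(j^{-2})$ and $\beta_j=O(j^{-2})$. The $2\times2$ matrix $T_W$ of the pair $\{j,j+1\}$ therefore has the eigenvalues $\pm\ii/(2j)+O(j^{-2})$. So the $\nu$th pair has the expansion points $\pm\ii e^{v_\nu}+O(1)$. These points are distinct, and their union $\Sigma$ is admissible.

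Let $z=\ii e^v$. The two exact points $\pm\ii e^{v_\nu}$ would contribute the factor $|\tanh((v-v_\nu)/4)|$ to $\Phi_\Sigma(z)$. On the closed right half-plane, the function $s\mapsto(\sqrt z-\sqrt s)/(\sqrt z+\sqrt s)$ is bounded by one, and so is its derivative with respect to $\log s$. Hence the true factor is at most
\[
 |\tanh((v-v_\nu)/4)|+K\ell^{-3}\le(1+K\ell^{-2})\,e^{-h_\ell(v-v_\nu)},
\]
where $h(v)=\log\coth(|v|/4)$ and $h_\ell=\min\{h,\log\ell\}$. There are at most $\ell^2$ pairs, so the factors $1+K\ell^{-2}$ have a bounded product.

Every interval $I$ contains at least $\int_I\rho-1$ of the $v_\nu$. We apply this to the superlevel sets of $h_\ell$ and integrate over the levels. Using also $\rho\le\ell$ and $\int(h-h_\ell)\le K/\ell$, we obtain
\[
 -\log\Phi_\Sigma(\ii e^v)\ge\sum_\nu h_\ell(v-v_\nu)-K\ge(h*\rho)(v)-\log\ell-K .
\]

The kernel $h$ is even, and $\int_\R h=\pi^2$. For $3\log\ell\le v\le5\log\ell$, we have $(h*\rho)(v)\ge\ell\int_0^{\log\ell}h\ge\ell$. For $v>5\log\ell$, we use that $\rho\ge\rho_0$ on $[3\log\ell,\infty)$, that $\rho_0$ is convex, and that $h(t)\le Ke^{-t/2}$ for $t\ge1$. Jensen's inequality then gives
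\[
 (h*\rho)(v)\ge\pi^2\rho_0(v)-K\int_{2\log\ell}^\infty e^{-t/2}(\ell+t)\,dt\ge\frac{\ell-v}2-K .
\]
In both cases,
\begin{equation}\label{eq:high}
 \Phi_\Sigma(\ii e^v)^2\le K\ell^2e^{v-\ell}\qquad(v\ge3\log\ell).
\end{equation}

\textbf{Error and order.} We apply \eqref{eq:upper} with $X=\ell$. We use \eqref{eq:low} for $|z|\le\ell^3$, \eqref{eq:high} for $\ell^3\le\omega\le e^\ell$, and $\Phi\le1$ beyond. This gives $\cE\le K\ell^3e^{-\ell}$. The number of degrees is at most
\[
 K\ell\log\ell+2\int\rho\le\frac{\ell^2}{2\pi^2}+K\ell\log\ell .
\]
It does not exceed $r$ if $\ell=\pi\sqrt{2r}-K'\log r$ with a sufficiently large constant $K'$. We fill up the set to $r$ degrees by a further separate window, which can only enlarge $\cV$ and so preserves the bound. The resulting set $D_r$ satisfies $\cE(D_r)\le r^Ke^{-\pi\sqrt{2r}}$.

\subsubsection{Lower Bound for All Reduced Models}
We construct a system in $\cS$ of order $n=r+2$ that no model \eqref{eq:ROM} approximates much better.

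\textbf{The system.} Choose $\lambda_1,\dots,\lambda_n\ge n^2$ to maximize
\[
 \prod_j\lambda_j^{-1/2}\prod_{j<l}\Big|\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}\Big| .
\]
The maximum exists and is positive, so these weighted Fekete points are distinct. Let $\mu$ have mass $1/n$ at each of them. Put
\[
 b_j=\prod_{l\ne j}\Big|\frac{\lambda_j-\lambda_l}{\lambda_j+\lambda_l}\Big|,\qquad e^{-\chi_j}=\frac{n\,b_j}{\sqrt{\lambda_j}}\le1 .
\]
Moving $\lambda_j$ to $\lambda=n^2e^v$ with $v\ge0$ cannot increase the product. Therefore
\[
 \sum_{l\ne j}\log\Big|\frac{\lambda+\lambda_l}{\lambda-\lambda_l}\Big|\ge\chi_j-\frac v2 .
\]
Each summand is positive and has integral $\pi^2/2$ over $v\in\R$. Integrating over $0\le v\le2\chi_j$ gives $\chi_j^2\le n\pi^2/2$. As $b_j\le1$, we conclude that
\begin{equation}\label{eq:fekete}
 \frac{b_j^2}{\lambda_j}\ge n^{-2}e^{-\pi\sqrt{2n}},\qquad\log\frac{\lambda_j}{n^2}\le\pi\sqrt{2n}.
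\end{equation}

\textbf{Test functions.} Let $\psi_j$ be the function on $(0,\infty)$ with Laplace transform
\[
 \hat\psi_j(s)=\frac{2\lambda_j}{s+\lambda_j}\prod_{l\ne j}\frac{s-\lambda_l}{s+\lambda_l}.
\]
Then $|\hat\psi_j(\lambda_j)|=b_j$, and $\hat\psi_j(\lambda_l)=0$ for $l\neq j$. We invert the transform along $s=-(n^2+|\omega|)/n+\ii\omega$, $\omega\in\R$, which has all poles to its left. On this contour, for $\lambda\ge n^2$ and $n\ge3$,
\[
 |s+\lambda|\ge\frac{\lambda+|\omega|}3,\qquad
 \Big|\frac{s-\lambda}{s+\lambda}\Big|^2=1+\frac{4\lambda|\re s|}{|s+\lambda|^2}\le1+\frac{36}n .
\]
So $|\hat\psi_j(s)|\le K\lambda_j/(\lambda_j+|\omega|)$. With \eqref{eq:fekete}, we obtain for all $\tau\ge0$
\begin{equation}\label{eq:psi}
 \int_\tau^\infty|\psi_j|\,dt\le Ke^{-n\tau}\int_0^\infty\frac{\lambda_j}{\lambda_j+\omega}\,\frac{n\,d\omega}{n^2+\omega}\le Kn^{3/2}e^{-n\tau}.
\end{equation}

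\textbf{Rank argument.} Let $y_r$ be the step response of any model \eqref{eq:ROM}, and let $\varepsilon$ be its maximal error on $[0,1]$. Put
\[
 Y(t)=y(\infty)-y(t)=\sum_l\frac{e^{-\lambda_lt}}{n\lambda_l},\qquad Y_r(t)=y(\infty)-y_r(t).
\]
The function $Y_r$ solves a homogeneous linear differential equation of order $r+1$ with constant coefficients. Its translates thus span a space of dimension less than $n$. So there is a combination $\psi=\sum_l\xi_l\psi_l$ with $\max_l|\xi_l|=1$ and
\[
 \int_0^{1/2}Y_r(t+t')\psi(t')\,dt'=0\qquad\text{for all }t\ge0 .
\]
Choose $j$ with $|\xi_j|=1$. Then
\[
 \frac{b_j^2}{n\lambda_j}=\Big|\int_0^\infty\!\!\int_0^\infty Y(t+t')\psi_j(t)\psi(t')\,dt'\,dt\Big|\le Kn^4\big(\varepsilon+e^{-n/2}\big).
\]
For the inequality, we replaced $Y$ by $Y-Y_r$ on the square $[0,\frac12]^2$, used $|Y|\le1$ outside it, and applied \eqref{eq:psi}. By \eqref{eq:fekete}, $\varepsilon\ge cr^{-7}e^{-\pi\sqrt{2r}}$ for large $r$.

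\begin{theorem}[Fixed degrees are nearly optimal]\label{thm:opt}
Fix Jacobi parameters $a\ge b>-1$, and let $r$ be sufficiently large.
\begin{itemize}
\item The set $D_r$ of $r$ degrees, which does not depend on the system, satisfies
\[
 \cE(D_r)\le r^Ke^{-\pi\sqrt{2r}} .
\]
\item There is a system of order $r+2$ in $\cS$ for which every model \eqref{eq:ROM} of order at most $r$, whether symmetric, stable or neither, has a step response with
\[
 \max_{0\le t\le1}|y(t)-y_r(t)|\ge c\,r^{-7}e^{-\pi\sqrt{2r}} .
\]
\end{itemize}
In particular, the worst-case error on $\cS$ of IRKA, of balanced truncation or of any other method of order $r$ is at least $r^{-K}\cE(D_r)$.
\end{theorem}

\section{Concluding Remarks}\label{sec:concl}

On state-space symmetric systems, the worst-case error of SYLTDMOR2 decays only algebraically, if at all. No fixed number of blocks of degrees changes this. Widely spread Legendre, Chebychev or Jacobi degrees, in contrast, give the optimal root-exponential rate without any information about the system. Most of the degrees in $D_r$ are very large, but the polynomials are never evaluated. Only their recurrence coefficients enter \eqref{eq:sylv}, and each pair of degrees costs one complex shifted linear solve.

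Our results are asymptotic worst-case statements in exact arithmetic. They do not exclude that an adaptive method is far better on an individual system, and they do not cover oscillatory systems such as the gyroscope in \cite{HunS18}. We have not determined the exact power of $r$ in Theorem~\ref{thm:opt}, and for SYLTDMOR1 we have proved lower bounds only.

\begin{thebibliography}{99}

\bibitem{And81} J.-E. Andersson, \emph{Approximation of $e^{-x}$ by rational functions with concentrated negative poles}, J. Approx. Theory 32 (1981), pp.~85--95.

\bibitem{Ant05} A.C. Antoulas, \emph{Approximation of Large-Scale Dynamical Systems}, SIAM, Philadelphia, 2005.

\bibitem{BecR09} B. Beckermann and L. Reichel, \emph{Error estimates and evaluation of matrix functions via the Faber transform}, SIAM J. Numer. Anal. 47 (2009), pp.~3849--3883.

\bibitem{Dar26} D. Darrow, \emph{Sharp Gaussian approximation on the line}, arXiv:2612.31705, 2026.

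\bibitem{DruKZ09} V. Druskin, L. Knizhnerman, and M. Zaslavsky, \emph{Solution of large scale evolutionary problems using rational Krylov subspaces with optimized shifts}, SIAM J. Sci. Comput. 31 (2009), pp.~3760--3780.

\bibitem{Eid09} R. Eid, \emph{Time Domain Model Reduction by Moment Matching}, Dissertation, Technische Universit\"at M\"unchen, 2009.

\bibitem{FlaBG12} G. Flagg, C. Beattie, and S. Gugercin, \emph{Convergence of the iterative rational Krylov algorithm}, Systems Control Lett. 61 (2012), pp.~688--691.

\bibitem{Gan79} T. Ganelius, \emph{Rational approximation to $x^\alpha$ on $[0,1]$}, Anal. Math. 5 (1979), pp.~19--33.

\bibitem{GugAB08} S. Gugercin, A.C. Antoulas, and C. Beattie, \emph{$\mathcal H_2$ model reduction for large-scale linear dynamical systems}, SIAM J. Matrix Anal. Appl. 30 (2008), pp.~609--638.

\bibitem{GueS26} S. G\"uttel and S. Shao, \emph{Uniform-in-time rational approximation of the matrix exponential with real poles}, arXiv:2607.18018, 2026.

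\bibitem{HorJ91} R.A. Horn and C.R. Johnson, \emph{Topics in Matrix Analysis}, Cambridge University Press, 1991.

\bibitem{HunS18} M. Hund and J. Saak, \emph{A connection between time domain model order reduction and moment matching for LTI systems}, arXiv:1801.07085, 2018.

\bibitem{JiaC12} Y.-L. Jiang and H.-B. Chen, \emph{Time domain model order reduction of general orthogonal polynomials for linear input-output systems}, IEEE Trans. Automat. Control 57 (2012), pp.~330--343.

\bibitem{KniDZ09} L. Knizhnerman, V. Druskin, and M. Zaslavsky, \emph{On optimal convergence rate of the rational Krylov subspace reduction for electromagnetic problems in unbounded domains}, SIAM J. Numer. Anal. 47 (2009), pp.~953--971.

\bibitem{New64} D.J. Newman, \emph{Rational approximation to $|x|$}, Michigan Math. J. 11 (1964), pp.~11--14.

\bibitem{XueZ26} F. Xue and T. Zhang, \emph{Uniform Chebyshev asymptotics for repeated-pole rational approximation of the exponential}, arXiv:2609.21028, 2026.

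\end{thebibliography}

\end{document}
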